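# The singularity degree of moment problems for the real radical and a real Briançon–Skoda theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The real radical of a polynomial system can be read from the kernel of a maximum rank moment matrix. The semidefinite program for this matrix is not strictly feasible. Its singularity degree, the number of facial reductions needed to regularize it, controls the accuracy that can be guaranteed.

In this paper we determine the singularity degree for all large relaxation orders. It is constant and equals $\lceil\log_2 e\rceil$, where $e$ is the exponent in the real Nullstellensatz. We then compare it with the Łojasiewicz exponent $L$ of the system. It is always at least $\log_2L$. In two variables it is at most $\lceil\log_2L\rceil+1$, and in three variables it exceeds $\log_2 L$ by at most a term logarithmic in the multiplicity. For a real curve or surface in any number of variables, it is bounded in terms of $L$ and the variety alone, whatever the degrees of the equations. The proofs rest on a real analogue of the Briançon–Skoda theorem in dimension three, and on a Positivstellensatz in the plane whose exponent does not depend on degrees.

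## 1 Introduction

Lasserre, Laurent and Rostalski [13] computed the real radical of a system with finitely many real solutions from positive semidefinite moment matrices. Ma, Wang and Zhi [16] and Baldi and Mourrain [1] treated positive dimension. The basic step is to find a maximum rank solution of a semidefinite program (SDP)
$$\mathcal A(X)=b,\qquad X\succeq0 .$$
Here $X$ is a moment matrix of order $d$ in $n$ variables, and has $\binom{n+d}{d}$ rows.

Slater's condition fails for this program. Reid, Wang, Wolkowicz and Wu [19] regularized it by the facial reduction of Borwein and Wolkowicz [5]. Wang, Reid and Wolkowicz [23] iterated the reduction until maximum rank is guaranteed. They exhibited systems of singularity degree two, on which an interior point solver has difficulty identifying the rank.

Their examples raise the question of how many reductions a system needs, and what property of the system decides this. By Sturm's theorem [22], singularity degree $k$ guarantees an error of only $O(\varepsilon^{2^{-k}})$ from a residual $\varepsilon$; see also [21]. For a general SDP, $k$ can be almost as large as the matrix size. Hu [11, 12] recently found sharp bounds for first level relaxations of binary programs.

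We answer the question for large $d$. Theorem 4.1 identifies the singularity degree with the logarithm of the real Nullstellensatz exponent. Effective Nullstellensätze, such as that of Lombardi, Perrucci and Roy [15], bound this exponent in terms of the degrees of the equations. Theorem 4.2 bounds it instead by the rate at which the equations vanish on real points.

Over $\mathbb C$, bounds of this type come from the Briançon–Skoda theorem [6]: if germs on $\mathbb C^n$ satisfy $|u|\le C\sum|f_i|$, then $u^n\in\langle f_1,\dots,f_s\rangle$. Over $\mathbb R$ we must pass from an inequality $u^2\le g$ to an identity
$$u^{2N}+\sigma=hg,\qquad \sigma\text{ a sum of squares},$$
with $N$ under control. In local dimension two, $N=1$ suffices by a theorem of Scheiderer [20]. This fails in dimension three, where nonnegative polynomials have bad points [3]. Hilbert [10] treated the related problem for ternary forms. We prove that, for arbitrary power series in three variables, $N$ is bounded by a polynomial in the multiplicity of $g$ (Theorem 5.1). The zeros of $g$ need not be isolated. From this we derive the Positivstellensatz mentioned above (Theorem 6.1).

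## 2 Real radical and moment matrices

### 2.1 Real radical

All rings are commutative $\mathbb R$-algebras. We write $\Sigma$ for the sums of squares of a ring, and $\sigma,\sigma',\dots$ for elements of $\Sigma$.

A *preordering* is a set $T\supseteq\Sigma$ closed under sums and products. We say that $a\preceq b$ in $T$ if $b-a\in T$. The set $T\cap -T$ is an ideal. The preordering generated by $T$ and $q$ is $T[q]=T+qT$.

An element is *psd* if it is nonnegative under every homomorphism to a real closed field. Ring homomorphisms preserve this property. In a finitely generated algebra it is equivalent to nonnegativity at all real points [4].

For an ideal $\mathfrak a$ put
$$\mathfrak a^+=\{f: f^2+\sigma\in\mathfrak a\text{ for some }\sigma\}.$$
Since $(f+g)^2+(f-g)^2=2f^2+2g^2$, this is an ideal containing $\mathfrak a$. Let $\mathfrak a^{(k)}$ be the result of applying this operation $k$ times. The iteration is a known route to the real radical; see for example [7].

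**Lemma 2.1.** *For $k\ge1$ we have $\mathfrak a^{(k)}=\{f: f^{2^k}+\sigma\in\mathfrak a\text{ for some }\sigma\}$.*

*Proof.* Let $k\ge2$. By induction applied to $\mathfrak a^+$, we have $f\in\mathfrak a^{(k)}$ if and only if $f^{2^{k-1}}+\sigma\in\mathfrak a^+$ for some $\sigma$. If this holds, then $(f^{2^{k-1}}+\sigma)^2+\sigma'\in\mathfrak a$, and this element is $f^{2^k}$ plus a sum of squares. Conversely, $f^{2^k}+\sigma\in\mathfrak a$ gives $f^{2^{k-1}}\in\mathfrak a^+$. ∎

We use the following known results.

**Theorem 2.2** (Positivstellensatz [4, Section 4.4]). *Suppose a polynomial $w$ vanishes at all real points where $p_1,\dots,p_r\ge0$ and $h_1=\dots=h_l=0$. Then $-w^{2N}\in\Sigma[p_1,\dots,p_r]+\langle h_1,\dots,h_l\rangle$ for some $N\ge1$.*

The case $r=0$ is the real Nullstellensatz.

**Theorem 2.3** (Scheiderer [20]). *In a regular local ring of dimension at most two, every psd element is a sum of squares.*

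**Theorem 2.4** (see [2, 8]). *In a finite extension of the fraction field of $\mathbb R[[x,y]]$ that admits no ordering, $-1$ is a sum of two squares.*

### 2.2 Moment matrix

Let $F=\{f_1,\dots,f_s\}\subset\mathbb R[x_1,\dots,x_n]$ be a nonempty system of nonzero polynomials with a real solution. Let $d\ge\max\deg f_i$. The *moment problem of order $d$* asks for a linear form $\lambda$ on polynomials of degree at most $2d$ such that
$$\lambda(1)=1,\qquad \lambda(f_iq)=0\ \text{ if }\deg(f_iq)\le2d,\qquad M(\lambda)=\big(\lambda(x^{\alpha+\beta})\big)_{|\alpha|,|\beta|\le d}\succeq0. \tag{2.1}$$
This is the SDP solved in [23], after prolongation of $F$ to degree $d$.

It is convenient to homogenize. Let $S=\mathbb R[x_0,\dots,x_n]$, with subscripts denoting graded parts. We keep the name $f_i$ for the homogenization of $f_i$, and let $I\subseteq S$ be the ideal generated by these forms. Then $M(\lambda)$ is a quadratic form on $S_d$, and the linear constraints are $\lambda(x_0^{2d})=1$ and $\lambda(I_{2d})=0$.

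Put $\rho=x_0^2+\dots+x_n^2$ and $R=S/\langle\rho-1\rangle$. Let $V$ be the zero set of $I$ on the unit sphere. Thus $V$ records the real solutions, including those at infinity. Let $J\subseteq S$ be the ideal generated by the forms vanishing on $V$. As $V=-V$, the ideal of $V$ in $R$ is $\mathfrak r=JR$. It is the real radical of $IR$.

**Definition 2.5.** The *Nullstellensatz exponent* $e=e(F)$ is the least even positive integer such that $-f^e\in\Sigma+IR$ for all $f\in\mathfrak r$.

The *Łojasiewicz exponent* $L=L(F)$ is the least positive integer such that every $f\in\mathfrak r$ satisfies $|f|^L\le C_f\sum_i|f_i|$ on the sphere, for some constant $C_f$.

By Lemma 2.1 and Theorem 2.2, the ideals $(IR)^{(k)}$ have union $\mathfrak r$. One of them therefore equals $\mathfrak r$, so $e$ is finite. Evaluating the certificates on the sphere gives $L\le e$. For finite $V$, the number $L$ is the usual exponent in $\operatorname{dist}(x,V)^L\le C\sum|f_i(x)|$, rounded up.

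## 3 SDP and facial reduction

Every face of the cone of positive semidefinite forms on $S_d$ is of the form
$$\mathcal F_W=\{X\succeq0: W\subseteq\ker X\}$$
for a subspace $W\subseteq S_d$. A *facial reduction step* replaces $\mathcal F_W$ by $\mathcal F_W\cap Z^\perp$, where $Z=\mathcal A^*y$ lies in the dual cone $\mathcal F_W^*$ and $b^Ty=0$. A face containing the feasible set is the minimal such face exactly when no step makes it smaller [5].

The *singularity degree* $\operatorname{sd}_d(F)$ is the least number of steps leading from the whole cone to the minimal face of (2.1). The proof of the next lemma is in the Appendix.

**Lemma 3.1.** *The smallest face reachable from $\mathcal F_W$ in one step is $\mathcal F_{W'}$, where*
$$W'=\{f\in S_d:\ f^2+\sigma\in I_{2d}+W\cdot S_d\ \text{ for a sum }\sigma\text{ of squares from }S_d\}.$$

The operation $W\mapsto W'$ preserves inclusions. Put $W_0=0$ and $W_{k+1}=W_k'$. Then $\operatorname{sd}_d(F)$ is the least $k$ with $W_k=W_{k+1}$. It is at least one, because $W_1\supseteq I_d\ne0$.

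In [23] the count starts after a preliminary reduction to $W=I_d$. Since $(I_d)'=W_1$, the two counts agree unless that preliminary face is already minimal.

## 4 The singularity degree for large orders

**Problem 4.** Given $F$, determine $\operatorname{sd}_d(F)$ for large $d$, and bound it in terms of the behavior of $F$ near its real zeros.

Our first result is an exact formula.

**Theorem 4.1.** *For every system $F$ and all sufficiently large $d$,*
$$\operatorname{sd}_d(F)=\lceil\log_2e(F)\rceil .$$
*For these $d$, the maximum rank solutions of (2.1) have kernel $J_d$.*

We denote this stable value by $\operatorname{sd}(F)$.

The *corank* of $F$ at $\xi\in V$ is $n$ minus the rank of the Jacobian of the forms $f_i$ at $\xi$. If it is $c$, then $n-c$ of the equations cut out a nonsingular $c$-dimensional germ $Y_\xi$ on the sphere. We say that $F$ has *order at most $\mu$* at $\xi$ if some $f_i|_{Y_\xi}$ vanishes to order at most $\mu$ at $\xi$, or if all $f_i|_{Y_\xi}$ are zero.

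Our main result is the following.

**Theorem 4.2.** *Every system satisfies $\operatorname{sd}(F)\ge\lceil\log_2L\rceil$. In the other direction:*

*(a) If the corank is at most two on $V$, in particular if $n\le2$, then*
$$\operatorname{sd}(F)\le\lceil\log_2L\rceil+1 .$$

*(b) Suppose the corank is at most three on $V$, as it is when $n=3$. If $F$ has order at most $\mu$ at the points of corank three, then*
$$\operatorname{sd}(F)\le\lceil\log_2L\rceil+4\lceil\log_2\mu\rceil+6 .$$
*If $V$ is nonsingular, for example finite, one may take $\mu=L$.*

*(c) If $\dim V\le2$, with $n$ and the corank arbitrary, then $\operatorname{sd}(F)$ is bounded by a number that depends only on $V$ and $L$.*

Thus, among all systems defining a given real curve or surface, the singularity degree is bounded on a family if and only if the Łojasiewicz exponent is.

Sturm's theorem [22] gives the following consequence. Its exponent does not deteriorate as the moment matrix grows.

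**Corollary 4.3.** *Fix a sufficiently large $d$. On bounded sets, a matrix within distance $\varepsilon\le1$ of both the affine space and the cone in (2.1) is within distance $O(\varepsilon^{1/(2e)})$ of a solution. In case (a) this is $O(\varepsilon^{1/(4L)})$.*

We now prove Theorem 4.1. The lower bound in Theorem 4.2 then follows from $L\le e$. The upper bounds are proved in Sections 5 and 6.

*Proof of Theorem 4.1.* For a homogeneous ideal $\mathfrak a\subseteq S$, define a homogeneous ideal $\mathfrak a^\sharp$ by
$$\mathfrak a^\sharp_j=\{f\in S_j: f^2+\sigma\in\mathfrak a\text{ for a sum }\sigma\text{ of squares from }S_j\}.$$
We claim that
$$\mathfrak a^\sharp R=(\mathfrak aR)^+. \tag{4.1}$$

The inclusion $\subseteq$ is clear. Suppose $\sum q_i^2\in\mathfrak aR$, and split each $q_i$ into its even and odd parts $q_i'$ and $q_i''$. The even part of the sum is
$$\sum_i (q_i')^2+\sum_{i,j}(x_jq_i'')^2\in\mathfrak aR .$$
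Represent all $q_i'$ and $x_jq_i''$ by forms of one even degree. A form whose class lies in $\mathfrak aR$ lies in $\mathfrak a$ after multiplication by a power of $\rho$. Hence $q_i'$ and $x_jq_i''$ lie in $\mathfrak a^\sharp R$. So does $q_i''=\sum_jx_j(x_jq_i'')$, which proves (4.1).

Let $I^{[k]}\subseteq J$ be the result of applying $\sharp$ to $I$ $k$ times, and put $k^*=\lceil\log_2e\rceil$. By (4.1) and Lemma 2.1, for $k\ge1$,
$$I^{[k]}R=\mathfrak r\iff k\ge k^* .$$

If $1\le k<k^*$, then $I^{[k]}_d\ne J_d$ for large $d$, because $J_dR=\mathfrak r$.

If $k\ge k^*$, each generator $f$ of $J$ has a multiple $\rho^Nf$ in $I^{[k]}$. Since $\rho^{2N}-x_j^{4N}$ is a sum of squares, the definition of $\sharp$ gives $x_j^{2N}f\in I^{[k]}$ for every $j$. Hence $I^{[k]}_d=J_d$ for large $d$.

Finally, take $d$ so large that $I^{[1]},\dots,I^{[k^*]}$ are generated in degree at most $d$. Then $I^{[k]}_d\cdot S_d=I^{[k]}_{2d}\supseteq I_{2d}$ for these ideals. Lemma 3.1 and induction give $W_k=I^{[k]}_d$ for $1\le k\le k^*+1$. So the sequence $W_k$ reaches $J_d$ exactly at step $k^*$ and stops there. ∎

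## 5 A real Briançon–Skoda theorem in dimension three

Let $\mathcal O=\mathbb R[[x,y]]$, let $K$ be its fraction field, and let $A=\mathbb R[[x,y,z]]$.

**Theorem 5.1.** *Let $g,u\in A$ be such that $g-u^2$ is psd and $g$ has finite order $m\ge1$. Then*
$$u^{2N}+\sigma\in\langle g\rangle\quad\text{for some }\sigma\in\Sigma,\qquad N=m^3(m+1).$$

We first show that a nonnegative polynomial in $z$ becomes a sum of squares after multiplication by an element of $\mathcal O$ that dominates its squared discriminant. A perturbation then removes the dependence on the discriminant, which can vanish to high order because of nonreal singularities. Finally a case distinction replaces the multipliers from $\mathcal O$ by powers of $u$.

### 5.1 Multipliers from the plane

Writing a polynomial over a field as a quaternion norm is a classical device; see [18]. The point of the next lemma is the control of the denominator.

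**Lemma 5.2.** *Let $P\in\mathcal O[z]$ be monic of positive degree and nonnegative on every real closure of $K$. Let $\Delta$ be its discriminant. Then there is a sum of squares $\sigma$ in $\mathcal O$ such that $(\Delta^2+\sigma)P$ is a sum of squares in $\mathcal O[z]$.*

*Proof.* We may assume $\Delta\ne0$. Then $P$ has even degree $2k$ and has no root in any real closure of $K$. So $E=K[z]/\langle P\rangle$ is a product of fields without orderings. Let $\mathbb H$ be the real quaternions. By Theorem 2.4, $\mathbb H\otimes_{\mathbb R}E$ is the algebra of $2\times2$ matrices over $E$. It therefore acts on $E^2$, a space of dimension $4k$ over $K$.

*Step 1: a matrix with characteristic polynomial $P$.* Choose a finitely generated $\mathbb H\otimes\mathcal O[z]$-submodule that spans $E^2$. It is finitely generated over $\mathcal O$, since $P$ is monic. Let $\Lambda\subset E^2$ be its double dual over $\mathcal O$. This module is stable under $\mathbb H$ and $z$. It is free over $\mathcal O$, because $\mathcal O$ is regular local of dimension two.

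Lifting an $\mathbb H$-basis of $\Lambda/\langle x,y\rangle\Lambda$ identifies $\Lambda$ with $\mathbb H^k\otimes\mathcal O$. Regard $\mathbb H^k$ as $\mathbb C^{2k}$ through left multiplication, so that the quaternion $\mathbf j$ acts antilinearly. Then $z$ acts by a $2k\times2k$ matrix $Z$ over $\mathbb C[[x,y]]$ that commutes with $\mathbf j$. Its minimal polynomial is thus fixed by conjugation, and so equals the minimal polynomial $P$ of $z$ over $K$. Hence $P$ is the characteristic polynomial of $Z$.

*Step 2: multipliers.* Define
$$\delta(v,w)=\det(v,Zv,\dots,Z^{k-1}v,\ w,Zw,\dots,Z^{k-1}w).$$
For $v\in\mathbb C^{2k}$ put $\delta_v=\delta(v,\mathbf jv)\in\mathbb C[[x,y]]$.

Suppose $\delta_v\ne0$. By Cramer's rule there are $\beta_r,\gamma_r\in\mathbb C[[x,y]]$ such that
$$\alpha=\delta_vz^k-\sum_{r<k}(\beta_r+\gamma_r\mathbf j)z^r$$
annihilates $v$. The norm $\bar\alpha\alpha\in\mathcal O[z]$ is central and annihilates $v$. It therefore annihilates all $Z^rv$ and $Z^r\mathbf jv$, and hence all of $E^2$. Its degree is $2k$ and its leading coefficient is $|\delta_v|^2$. Thus
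$$|\delta_v|^2P=\bar\alpha\alpha\quad\text{is a sum of four squares in }\mathcal O[z]. \tag{5.1}$$

*Step 3: the discriminant lies in the ideal $\mathfrak d$ generated by the $\delta_v$.* The pairs $(v,\mathbf jv)$ form a real form of $\mathbb C^{4k}$, so they are Zariski dense. Hence every coefficient of the polynomial $\delta(v,w)$ is a complex linear combination of elements $\delta_v$. It follows that the coefficients of
$$\kappa_Z(v)=\delta(v,Z^kv)=\det(v,Zv,\dots,Z^{2k-1}v)$$
lie in $\mathfrak d$.

Apply the differential operator $\kappa_{Z^T}(\partial/\partial v)$ to $\kappa_Z(v)$. Both have degree $2k$ in $v$, so the result is an element of $\mathfrak d$. It is unchanged by conjugating $Z$, so we may compute it with $Z$ diagonal over an algebraic closure of $K$. In that case $\kappa_Z(v)$ is the Vandermonde determinant of the eigenvalues times $v_1\cdots v_{2k}$. The result is therefore $\Delta$.

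Write $\Delta=\sum c_r\delta_{v_r}$, and put $h=\big(\sum|c_r|^2\big)\big(\sum|\delta_{v_r}|^2\big)$. By Lagrange's identity, $h-\Delta^2$ is a sum of squares in $\mathcal O$. By (5.1), $hP$ is a sum of squares. ∎

**Lemma 5.3.** *Let $p\in A$ be psd, and suppose $p(0,0,z)$ has finite order $M\ge1$. For every $b\in\mathcal O$ there is a sum of squares $\sigma$ in $\mathcal O$ such that*
$$\big(b^{4(M-1)}+\sigma\big)(p+b^2)$$
*is a sum of squares in $A$.*

*Proof.* By Weierstrass preparation, $p=UP$ with $U$ a unit and $P\in\mathcal O[z]$ distinguished of degree $M$.

Let $Q$ be a monic irreducible factor of $P$ with a root in a real closure of $K$. Then $A/\langle Q\rangle=\mathcal O[z]/\langle Q\rangle$ is a domain whose fraction field has an ordering. Since $p$ is a sum of squares in the fraction field of $A$, its $Q$-adic valuation is even. So all roots of $P$ in real closures of $K$ have even multiplicity, and $P$ is nonnegative on these fields.

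In particular $P$ is a sum of squares in $K(z)$. One of $\pm U$ is a square, and as $p$ is psd it must be $U$. With $c=1/(2U(0))>0$, the series $U^{-1}-c$ is also a square. Since
$$p+b^2=U\big(P+cb^2+(U^{-1}-c)b^2\big),$$
it suffices to treat $P+cb^2$.

The discriminant $\Delta(\tau)$ of $P+\tau b^2$ is a polynomial in $\tau$ of degree at most $M-1$. Its coefficient of $\tau^{M-1}$ is $\pm M^Mb^{2(M-1)}$. Choose distinct $\tau_1,\dots,\tau_M\in[0,c]$. By interpolation, $b^{2(M-1)}$ is a real linear combination of the $\Delta(\tau_r)$.

Lemma 5.2 gives $h_r=\Delta(\tau_r)^2+\sigma_r$ with $h_r(P+\tau_rb^2)\in\Sigma$. Adding $(c-\tau_r)h_rb^2$ shows that $h_r(P+cb^2)\in\Sigma$. By the Cauchy–Schwarz identity, a large real multiple of $\sum h_r$ has the form $b^{4(M-1)}+\sigma$. ∎

### 5.2 Proof of Theorem 5.1

We use the standard rule for joining two cases (see [15]). Let $T$ be a preordering and $\theta\in\Sigma$. Then
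$$\theta^a\preceq0\text{ in }T[q]\ \text{ and }\ \theta^b\preceq0\text{ in }T[-q]\quad\Longrightarrow\quad\theta^{a+b}\preceq0\text{ in }T. \tag{5.2}$$
To see this, multiply the identities $\theta^a+s_1=-qs_2$ and $\theta^b+s_3=qs_4$, where $s_i\in T$.

Let $T=\Sigma+\langle g\rangle$. After a linear change of variables, $g(0,0,z)$ has order $m$. Then $A/\langle g\rangle$ is free of rank $m$ over $\mathcal O$. By the Cayley–Hamilton theorem there are $a_0=1,a_1,\dots,a_m\in\mathcal O$ such that
$$t_0+\dots+t_m\in\langle g\rangle,\qquad t_i=a_iu^{m-i}. \tag{5.3}$$
Put $\theta=\sum_it_i^2$.

For $1\le k\le m$ consider
$$p_k=\sum_{i<k}a_i^2\big(2g^{k-i}-u^{2(k-i)}\big).$$
The series $p_k-g^k$ is psd. Also $p_k(0)=0$, since $u(0)^2\le g(0)=0$. Restricting to the $z$-axis shows that $p_k(0,0,z)$ has order $M_k$ with $1\le M_k\le km$.

Apply Lemma 5.3 to $p_k$ with $b=a_k/\sqrt{2m}$. Reduce modulo $g$ and multiply by $u^{2(m-k)}$. After rescaling by a positive constant we obtain
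$$h_k\Big(\sum_{i<k}t_i^2-\frac{t_k^2}{2m}\Big)\preceq0\ \text{ in }T,\qquad h_k=a_k^{4(M_k-1)}+\sigma_k. \tag{5.4}$$

We now distinguish cases according to the last $t_k$ that is not small. Put $\eta=1/(4m^2)$ and
$$q_k=t_k^2-\eta^k\theta,\qquad T_k=T[-q_{k+1},\dots,-q_m].$$
Then $T_m=T$ and $T_k[-q_k]=T_{k-1}$. By (5.3) and the Cauchy–Schwarz identity,
$$t_k^2\preceq m\sum_{i\ne k}t_i^2\quad\text{in }T,\qquad 0\le k\le m. \tag{5.5}$$

*The case $T_0$.* Here $t_j^2\preceq\eta\theta$ for $j\ge1$, and so $t_0^2\preceq m^2\eta\theta$ by (5.5). Summing gives $\theta\preceq\theta/2$, that is, $\theta\preceq0$.

*The case $T_k[q_k]$, for $k\ge1$.* For $j>k$ we have $t_j^2\preceq\eta^{k+1}\theta\preceq\eta t_k^2$. So (5.5) gives $t_k^2\preceq m\sum_{i<k}t_i^2+t_k^2/4$, or equivalently
$$\frac{t_k^2}{4m}\preceq\sum_{i<k}t_i^2-\frac{t_k^2}{2m}.$$
Multiplying by $h_k$ and using (5.4), we get $a_k^{4(M_k-1)}t_k^2\preceq0$. Multiplying by an even power of $u$ gives $t_k^{4M_k-2}\preceq0$. Since $0\preceq\eta^k\theta\preceq t_k^2$ and $M_k\le km$, it follows that $\theta^{2km-1}\preceq0$.

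Apply (5.2) for $k=1,\dots,m$ in turn. The exponents add up to
$$1+\sum_{k=1}^m(2km-1)\le m^2(m+1).$$
Hence $\theta^{m^2(m+1)}\preceq0$ in $T$. As $u^{2m}=t_0^2\preceq\theta$, the theorem follows. ∎

### 5.3 From power series to polynomials

A polynomial that is a sum of squares of power series need not be a sum of squares in the local ring [3]. For our certificates, the passage costs only one extra factor $u^2$. The argument is of the type used in [20].

**Theorem 5.4.** *Let $B$ be a finitely generated $\mathbb R$-algebra and $\mathfrak a$ an ideal. Let $g\in\mathfrak a$ and $u\in B$ with $g-u^2$ psd. Suppose that for every real zero $\xi$ of $\mathfrak a$ we are given a regular local ring $A_\xi=B_\xi/\mathfrak b_\xi$ of dimension at most three, where $\mathfrak b_\xi\subseteq\mathfrak aB_\xi$.*

*(i) If all $A_\xi$ have dimension at most two, then $-u^2\in\Sigma+\mathfrak a$.*

*(ii) If $g$ is zero or has order at most $m$ in every $A_\xi$ of dimension three, then $-u^{2N+2}\in\Sigma+\mathfrak a$, where $N=m^3(m+1)$.*

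*Proof.* Let $T=\Sigma+\mathfrak a$, and consider the ideal
$$\mathfrak c=\{b\in B: bu^2\in T\cap-T\}\supseteq\mathfrak a .$$
Note that $t^2+\sigma\in\mathfrak c$ implies $t^2\in\mathfrak c$. Let $\mathfrak p$ be a minimal prime over $\mathfrak c$.

Suppose the residue field of $\mathfrak p$ has no ordering. Then $t^2+\sigma\in\mathfrak p$ for some $t\notin\mathfrak p$. A power of this element, multiplied by the square of an element outside $\mathfrak p$, lies in $\mathfrak c$. The product has the form $t_1^2+\sigma_1$ with $t_1\notin\mathfrak p$. So $t_1^2\in\mathfrak c\subseteq\mathfrak p$, a contradiction.

Thus $\mathfrak p$ is a real prime, and it has a real zero $\xi$ by Theorem 2.2. The localization of $A_\xi$ at $\mathfrak p$ is regular. If its dimension is at most two, then $g-u^2$ is a sum of squares in it by Theorem 2.3. Clearing denominators gives $-t^2u^2\in T$ with $t\notin\mathfrak p$. Again $t^2\in\mathfrak c$, a contradiction.

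So $\mathfrak p$ is the maximal ideal of a real point $\xi$ with $\dim A_\xi=3$. In case (i) there is no such point, so $1\in\mathfrak c$.

In case (ii), $B/\mathfrak c$ is a finite product of Artinian local rings. Each is a quotient of $\widehat{A_\xi}/\langle g\rangle$, where $\widehat{A_\xi}\cong\mathbb R[[x,y,z]]$. In each factor $-u^{2N}$ is a sum of squares. This follows from Theorem 5.1 if $g\ne0$ in $A_\xi$. If $g=0$ there, then $-u^2$ is psd and $u=0$. Hence $u^{2N}+\sigma\in\mathfrak c$ for some $\sigma$, and multiplying by $u^2$ finishes the proof. ∎

*Proof of Theorem 4.2(a) and (b).* Take $B=R$ and $\mathfrak a=IR$, and let $A_\xi$ be the local ring of $Y_\xi$. Given $f\in\mathfrak r$, put $u=f^L$ and $g=C\sum f_i^2$, with $C$ so large that $g\ge u^2$ on the sphere.

In case (a), Theorem 5.4(i) gives $e\le2L$. In case (b) we may take $m=2\mu$, so
$$e\le L\big(16\mu^3(2\mu+1)+2\big)\le64\mu^4L .$$
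Theorem 4.1 turns these into the stated bounds.

Suppose finally that $V$ is nonsingular and that some $f_i$ is nonzero in $A_\xi$. The local ring of $V$ at $\xi$ is then a proper regular quotient of $A_\xi$. So some $f\in\mathfrak r$ has order one on $Y_\xi$. The inequality $|f|^L\le C_f\sum|f_i|$ forces some $f_i$ to have order at most $L$ there. ∎

## 6 Real curves and surfaces in any number of variables

Part (c) of Theorem 4.2 follows from a uniform version of the Positivstellensatz.

**Theorem 6.1.** *For all $r,k,D$ there is an $N$ with the following property. Let $p_1,\dots,p_r\in\mathbb R[x,y,z_1,\dots,z_k]$ have degree at most $D$ in the variables $z_i$, and arbitrary degree in $x,y$. If there is no real point at which all $p_i$ are positive, then*
$$-(p_1\cdots p_r)^{2N}\in\Sigma[p_1,\dots,p_r].$$

We need a construction of Pecker [17], which simplifies one of Motzkin. A proof is included in the Appendix.

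**Lemma 6.2.** *For every $r$ there is a polynomial $P(p_1,\dots,p_r;z)$, monic of degree $2^r$ in $z$, that has a real root at $p\in\mathbb R^r$ if and only if all $p_i\ge0$.*

*Proof of Theorem 6.1.* First let $k=0$, and put $w=p_1\cdots p_r$. For the moment regard the $p_i$ as independent variables. On the closed set $\{(p,z):\min_ip_i\le0\}$, the equation $P=0$ implies $w=0$. The Łojasiewicz inequality [4, Section 2.6] gives constants $C,a,b$, depending only on $r$, such that on this set
$$w^{2a}\le C(1+|p|^2+z^2)^bP^2 .$$

Now substitute the given polynomials $p_i(x,y)$. The inequality then holds on all of $\mathbb R^3$. Its right side has order at most $2^{r+1}$ at every real point, since $P$ is monic in $z$. Apply Theorem 5.4(ii) with $B=\mathbb R[x,y,z]$, $\mathfrak a=\langle P\rangle$ and $u=w^a$. We obtain
$$w^{2N_1}+\sigma\in\langle P\rangle,$$
where $N_1$ depends only on $r$.

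Reduce the polynomials squared in $\sigma$ modulo $P$. This replaces $\sigma$ by $\zeta^TG\zeta$, where $\zeta=(1,z,\dots,z^{2^r-1})^T$ and $G=HH^T$ for a matrix $H$ over $\mathbb R[x,y]$. The principal minors of $G$ are sums of squares, by the Cauchy–Binet formula. The remainder of $w^{2N_1}+\zeta^TG\zeta$ on division by $P$ is zero. This is a system of polynomial equations $\mathcal E(p,G)=0$ that depends only on $r$.

Regard $p$ and the symmetric matrix $G$ as independent variables again. Consider the conditions
$$\mathcal E(p,G)=0,\qquad\text{all }p_i\ge0,\qquad\text{all principal minors of }G\ge0 .$$
At a real solution, $G$ is positive semidefinite and $P$ has a real root. Evaluating at that root gives $w=0$. Theorem 2.2 now supplies a certificate with an exponent $2N$ depending only on $r$. Substituting $p(x,y)$ and $G(x,y)$ into it proves the case $k=0$.

For general $k$, let $\mathbf a$ be the vector of coefficients of $r$ polynomials of degree at most $D$ in $z_1,\dots,z_k$. Let $\mathcal U$ be the set of real $\mathbf a$ for which these polynomials are simultaneously positive somewhere. This set is open and semialgebraic. By the finiteness theorem [4, Theorem 2.7.2], it is a finite union of sets
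$$\mathcal U_j=\{\mathbf a:\ \pi_{j1}(\mathbf a)>0,\dots,\pi_{jl}(\mathbf a)>0\}.$$

The coefficient vector $\mathbf a(x,y)$ of the given $p_i$ never lies in $\mathcal U$. So the case $k=0$ gives, for each $j$, an identity in $\mathbb R[x,y]$:
$$\Big(\prod_i\pi_{ji}(\mathbf a)\Big)^{2N_2}+\sum_{\epsilon\in\{0,1\}^l}\sigma_{j\epsilon}\prod_i\pi_{ji}(\mathbf a)^{\epsilon_i}=0. \tag{6.1}$$
Here $N_2$ depends only on $l$.

Regard $\mathbf a$, $z$ and the $\sigma_{j\epsilon}$ as independent variables. Impose (6.1), $\sigma_{j\epsilon}\ge0$ and $p_i(\mathbf a,z)\ge0$. This system depends only on $r,k,D$. At a real solution, (6.1) forces $\mathbf a\notin\mathcal U$, and hence $p_1\cdots p_r=0$. Apply Theorem 2.2, and substitute the polynomials $\mathbf a(x,y)$ and $\sigma_{j\epsilon}(x,y)$. ∎

*Proof of Theorem 4.2(c).* We work in $S$ with $T=\Sigma+I+\langle\rho-1\rangle$. If $\varphi$ vanishes on $V$ and $\gamma>0$ is real, then
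$$\gamma+\varphi\in T. \tag{6.2}$$
Indeed $\varphi^e\in T\cap-T$, and the binomial series shows that $\gamma+\varphi$ is a square modulo $\varphi^e$.

Since $\dim V\le2$, Noether normalization gives linear coordinates $x,y,z_1,\dots,z_{n-1}$ and polynomials $Q_i(x,y,z_i)$ that vanish on $V$ and are monic in $z_i$. These depend only on $V$. Put $q=\sum_iQ_i^{2L}$.

Let $f$ vanish on $V$, and put $u=f^L$. For large $C$, the polynomial $g=C\big(\sum f_i^2+(\rho-1)^2\big)$ satisfies
$$g\ge u^2+q\quad\text{on the ball }\rho\le2 .$$
On the sphere this is the definition of $L$. It extends to $1/2\le\rho\le2$ because radial projection to the sphere changes each polynomial by $O(|\rho-1|)$. On the rest of the ball $(\rho-1)^2\ge1/4$.

Division by the monic polynomials $Q_i^{2L+2}$ gives
$$u^2-g=p_0+h,\qquad h=\sum_ic_iQ_i^{2L+2},$$
where the degree of $p_0$ in the $z_i$ is bounded in terms of $V$ and $L$. Choose $\delta>0$ so small that $|c_i|Q_i^2\le1/2$ wherever $\rho\le2$ and $q\le\delta$. At those points $|h|\le q/2$. Put
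$$p_1=p_0+q/2,\qquad p_2=\delta-q,\qquad p_3=2-\rho .$$

Where $p_2$ and $p_3$ are positive, we have $p_1=u^2-g-h+q/2\le0$. So Theorem 6.1 gives
$$-(p_1p_2p_3)^{2N}\in\Sigma[p_1,p_2,p_3],$$
with $N$ depending only on $V$ and $L$.

On the other hand, (6.2) shows that $q/2-h=\sum_iQ_i^{2L}\big(\tfrac12-c_iQ_i^2\big)$ and $\delta/2-q$ lie in $T$. Therefore
$$p_1\succeq u^2,\qquad p_2\succeq\delta/2,\qquad p_3\succeq1\qquad\text{in }T .$$
In particular $T$ contains $\Sigma[p_1,p_2,p_3]$, and so $u^{4N}\preceq0$ in $T$. Thus $e\le4NL$, and Theorem 4.1 completes the proof. ∎

## 7 Examples

**Example 7.1 (The systems of Wang, Reid and Wolkowicz).** The table lists the four systems of [23]. The last column is the singularity degree reported there, at the order $d=\max\deg f_i$.

| System | $L$ | $\max(1,\lceil\log_2L\rceil)$ | Reported in [23] |
|---|---|---|---|
| $(x+y)(x^2+y^2+2)$ | 1 | 1 | 1 |
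| $(1+x+y)(x^4+y^4+2)$ | 1 | 1 | 1 |
| $1+(x+y)+(x+y)^2+(x+y)^3$ | 3 | 2 | 2 |
| $2yz-y,\ 2y^2+y,\ xy,\ 4x^2z+4z^3+y$ | 3 | 2 | 2 |

In the first two systems the second factor homogenizes to a positive definite form.

The third homogenizes to $(x_0+t)(x_0^2+t^2)$, where $t=x+y$. The identity
$$(x_0+t)^4+(x_0^2-t^2)^2=2(x_0+t)^2(x_0^2+t^2)$$
gives $e=4$. The second facial reduction is forced by the triple point $x_0=t=0$ at infinity, and it persists at all large orders.

The fourth system is equivalent near the origin to $y=z(x^2+z^2)=0$, which again has a triple point.

**Example 7.2 (Both values in part (a) occur).** The systems $\{x^2,y\}$ and $\{x^2-y^2,xy\}$ both have $L=2$. The first has $e=2$ and $\operatorname{sd}=1$. For the second, no nonzero combination of $x^2-y^2$ and $xy$ is a sum of squares. Comparing terms of lowest degree at the origin shows $e>2$. Hence $\operatorname{sd}=2$.

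**Example 7.3 (No bound in terms of $L$ alone holds for all $n$).** Let $n\ge3$ be odd, and let
$$F=\{x_2^2-x_1^2,\ \dots,\ x_n^2-x_1^2,\ x_1+\dots+x_n\}.$$
The origin is the only real solution, and $L\le2$ by homogeneity. We show that $k=\operatorname{sd}(F)$ satisfies $2^k\ge r$, where $r=(n+1)/2$.

By Grigoriev [9] and Laurent [14], there is a linear form $\lambda$ on polynomials of degree at most $n-1$ with $\lambda(1)=1$. It is nonnegative on squares, and vanishes on the multiples of each $x_i^2-1$ and of $\sum x_i$.

The proof of Theorem 4.1 gives $x_0^{2N}x_1\in I^{[k]}\subseteq I^{(k)}$ for some $N$. Use Lemma 2.1 and set $x_0=1$ to get $x_1^{2^k}+\sum q_j^2\in\langle F\rangle$.

Suppose $2^k<r$. Let $\tilde q_j$ consist of the terms of $q_j$ of degree less than $r$, and put
$$\varphi(t)=t^{2^k}+\sum_j\lambda\big(\tilde q_j(tx)^2\big).$$
The ideal $\langle F\rangle$ is homogeneous, and $\lambda$ annihilates its elements of degree less than $r$. Also $\lambda(x_1^{2^k})=1$. So $t^r$ divides $\varphi$. But $\varphi(t)\ge t^{2^k}$ for all real $t$, a contradiction.

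## 8 Conclusion

At large orders, each facial reduction of the moment problem takes one square root in the real Nullstellensatz. The number of reductions is therefore an invariant of the system and does not grow with the matrix. In corank at most two, the Łojasiewicz exponent determines this number to within one. In corank three it does so up to a term logarithmic in the order of vanishing. For a given real curve or surface, each of the two quantities bounds the other.

Several questions remain open. We have not estimated the order from which Theorem 4.1 holds, and the bound in Theorem 4.2(c) is not explicit. We also do not know whether the dependence on $m$ in Theorem 5.1 is necessary.

The main open problem is the full real Briançon–Skoda statement: *does $u^2\le g$ on a nonsingular real variety of dimension $n$ imply $u^{2N}+\sigma\in\langle g\rangle$, with $N$ depending only on $n$?* By Theorem 4.1, a positive answer would give $\operatorname{sd}(F)=\log_2L+O_n(1)$ for every system.

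## Appendix A. Proofs of Lemmas 3.1 and 6.2

### A.1 Proof of Lemma 3.1

To a symmetric matrix $Z$ associate the form $[Z]=\sum Z_{\alpha\beta}x^{\alpha+\beta}\in S_{2d}$, so that $\langle Z,M(\lambda)\rangle=\lambda([Z])$. The matrices $Z=\mathcal A^*y$ with $b^Ty=0$ are those orthogonal to all solutions of the linear constraints. These solutions span the annihilator of $I_{2d}$. So the condition on $Z$ is $[Z]\in I_{2d}$.

Writing $Z$ in blocks adapted to $W$ shows that $Z\in\mathcal F_W^*$ if and only if $Z=Z_1+Z_2$, where $Z_1\succeq0$ and $Z_2$ is a sum of matrices $wa^T+aw^T$ with $w\in W$ and $a\in S_d$. The forms $[Z_2]$ make up $W\cdot S_d$. The new face corresponds to the subspace $W+\operatorname{range}Z_1$.

If $f\in\operatorname{range}Z_1$, then $Z_1\succeq cff^T$ for some $c>0$. Since $[Z_1]\in I_{2d}+W\cdot S_d$, we get $f\in W'$. Clearly $W\subseteq W'$ as well. Conversely, adding the defining relations for a basis of $W'$ gives an admissible $Z$ with $\operatorname{range}Z_1\supseteq W'$. ∎

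### A.2 Proof of Lemma 6.2

Write $s_i=p_1+\dots+p_i$. Define $Q_1(p_1;t)=t-p_1$ and
$$Q_{r+1}(p_1,\dots,p_{r+1};t)=Q_r\big(p_2s_1,\dots,p_{r+1}s_r;\ (t-s_{r+1})^2\big).$$
Then $Q_r$ is monic of degree $2^{r-1}$ in $t$. We show by induction that $Q_r$ has a root $t\ge0$ if and only if all $p_i\ge0$, and that every such root is at most $2s_r$. This is clear for $r=1$.

If all $p_i\ge0$, the inner polynomial has a root $t'\ge0$. Then $s_{r+1}+\sqrt{t'}$ is a nonnegative root of $Q_{r+1}$.

Conversely, let $t\ge0$ be a root of $Q_{r+1}$. By induction all $p_{i+1}s_i\ge0$, so no two of the $p_i$ have strictly opposite signs. Also by induction,
$$(t-s_{r+1})^2\le2\sum_ip_{i+1}s_i=s_{r+1}^2-\sum_ip_i^2 .$$
If $p=0$, this gives $t=0$. Otherwise it gives $0<t<2s_{r+1}$, and so all $p_i\ge0$.

The polynomial $P(p;z)=Q_r(p;z^2)$ has the required property. ∎
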